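# The Price of Polynomial Time in Fitting Logistic Regression to Positive and Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a correctly specified logistic model for positive and unlabelled data under the Selected Completely at Random assumption. The label frequency is unknown and the $d$ features have an arbitrary distribution. A maximiser of the joint likelihood estimates the probability of being labelled with Hellinger-type loss $O(d\log n/n)$, but this likelihood is not concave. We ask how much of its accuracy is available in polynomial time, and give two results. First, we construct a polynomial-time method which loses only logarithmic factors and a factor $1/\tau$, where $\tau$ depends on the distribution only through the proportion of almost certain positives. The method needs an upper bound on the mean absolute logit, which enters only through its logarithm. If the posterior exceeds $1-t$ with probability at most $t^\alpha$, the rate is $n^{-(1+\alpha)/(2+\alpha)}$ up to logarithms. Second, we show that statistical query algorithms with polynomially many queries cannot avoid the factor $1/\tau$, for label frequencies between $16/n$ and $1/2$ and $d\ge\log^7 n$. For every tail behaviour of the posterior, the two bounds agree up to logarithms and a factor $d$.

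**Keywords:** Positive unlabelled learning · Logistic regression · Label frequency · Non-convex likelihood · Statistical queries

## 1 Introduction

Positive and unlabelled (PU) data arise when some positive cases are reported and nothing is known about the other cases, as with self-reported diseases or confirmed disease genes [2]. We see a feature vector $X\in\mathbb R^d$ and an indicator $S$ of being labelled, while the class $Y$ is hidden.

Teisseyre, Mielniczuk and Łazęcka [1] compared three ways of fitting a logistic model to such data. The naive method regresses $S$ on $X$. The weighted method minimises an unbiased convex estimate of the logistic risk, given the label frequency $c$. Their joint method maximises the likelihood over the coefficients and $c$ together. It approximated the posterior best on most of their data sets. However, its likelihood is not concave, and it was maximised by local search. This leaves open whether the accuracy of the joint method can be guaranteed in polynomial time and, if not, how much must be lost.

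We address this question without assuming a particular form for the distribution of $X$. Let $m(t)$ be the probability that the posterior $P(Y=1|X)$ is at least $1-t$, and let $\tau$ solve, roughly, $\tau^2m(\tau)=d/(cn)$.

First, we give a polynomial-time method whose loss is $d/(n\tau)$ up to logarithmic factors, against $d/n$ for the joint method (Theorem 1). It needs neither $c$ nor $m$, only a bound $B$ on the mean absolute logit, and it depends on $B$ only through $\log B$. Thus almost certain negatives cost nothing beyond logarithms, however many there are.

Secondly, we prove that the factor $1/\tau$ is necessary for statistical query algorithms, for every function $m$, when $16/n\le c\le1/2$ and $d\geq\log^7n$ (Theorem 2). The lower bound holds even if $c$ and the distribution of $X$ are known. It matches Theorem 1 up to logarithms and a factor $d$.

Earlier guarantees fall into three groups.

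- For PU logistic regression, identifiability and optimisation of the joint likelihood are studied in [3]. Error bounds for likelihood and convex estimators are given in [4,5], for known noise rates and under eigenvalue and boundedness or tail conditions on the design.
- For arbitrary designs and a known monotone link, GLMtron [6] has squared error of order $n^{-1/2}$ with a factor polynomial in the norm of the coefficients. Algorithms for noisy halfspaces [7,8,9] bound the classification error, with sample size polynomial in the inverse margin or the dimension.
- On the negative side, [10] proves a quadratic statistical query gap for halfspaces with symmetric label noise. The extreme case $m\equiv1$ of Theorem 2 is a PU counterpart of that result.

We know of no earlier result that identifies what governs the rates between $n^{-1}$ and $n^{-1/2}$, or that attains them for arbitrary designs with logarithmic dependence on $B$.

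Several ingredients are borrowed. Weights inversely proportional to a margin appear in [7,8], and reweighting to control leverage in [9,11]. We use local case-control sampling [12] inside a boosting scheme for densities, in the spirit of [13]. The lower bound uses the pairwise correlation method [14] with a hidden Gaussian direction [15].

Section 2 gives the assumptions and Section 3 the methods. The upper and lower bounds are in Sections 4 and 5. Section 6 concludes, and auxiliary results are proved in Section 7.

## 2 Assumptions and Measure of Accuracy for PU Data

We observe $n$ independent copies of $(X,S)$. Only positive examples can be labelled, and each is labelled with probability $c\in(0,1]$ independently of $X$ (the SCAR assumption). The posterior is logistic. Thus, with $\sigma(u)=1/(1+e^{-u})$,

$$f(x):=P(Y=1|X=x)=\sigma(x^T\beta),\qquad p(x):=P(S=1|X=x)=cf(x).\tag{1}$$

One coordinate of $X$ may be constant. We assume that a number $B\ge1$ with $E|X^T\beta|\le B$ is known, and put $\Lambda=\log(nB)$. Nothing else is assumed about $X$.

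For some designs, for instance a constant one, $c$ is not identifiable, whereas $p$ always is. We therefore measure the loss of a function $g\ge0$ by

$$H(g,p)=E\big(\sqrt{g(X)}-\sqrt{p(X)}\big)^2 .$$

For $g\le1$ we have $E(g-p)^2\le4H(g,p)$. For $g,p\le1/2$ the loss is equivalent to the squared Hellinger distance between the corresponding laws of $(X,S)$.

The central quantities are

$$m(t)=P\big(f(X)\ge1-t\big),\qquad \tau_m(\varepsilon)=\sup\{t\in(0,1/4]:t^2m(t)\le\varepsilon\}.\tag{2}$$

Note that $\min(\sqrt\varepsilon,1/4)\le\tau_m(\varepsilon)\le1/4$.

Throughout, $n$ exceeds an absolute constant, and $C$ denotes absolute constants which may change from line to line. Running time counts operations on real numbers, including $\exp$ and $\log$.

## 3 Logistic Regression for PU Data

### 3.1 Joint, naive and weighted methods

The joint method maximises $\sum_i[S_i\log(c'\sigma(X_i^Tb))+(1-S_i)\log(1-c'\sigma(X_i^Tb))]$ over $(b,c')$. Its accuracy is our benchmark. The following bound comes from the classical bracketing argument [16].

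**Proposition 1.** *With probability at least $1-2/n$, every pair $(b,c')$ whose log-likelihood is at least that of $(\beta,c)$ minus one satisfies $H(c'\sigma(x^Tb),p)\le Cd\log n/n$.*

When $c=1$ is known, the likelihood is concave and such a pair can be computed. Any computational difficulty is therefore due to the missing labels.

The two convex methods have no comparable guarantee. Let $X$ be uniform on $\{1,n^2\}$, with $\beta=1$ and $c=1/2$ known. Let $N$ be the number of observations equal to $n^2$, and $\bar R$ the mean of $2S_i$ over them. The derivative of the weighted risk is proportional to

$$\sum_iX_i(\sigma(bX_i)-2S_i)=n^2\big[N(\sigma(bn^2)-\bar R)+O(1/n)\big].$$

With probability tending to one, $N|\bar R-1|\ge1$ and $\bar R\ge3/4$. The minimiser is then $+\infty$ if $\bar R>1$, and $O(n^{-2}\log n)$ otherwise. The naive coefficient also tends to zero. For both methods the fitted posterior at $x=1$ stays away from $\sigma(1)$. In this example, noise at the almost certain positives overwhelms the other observations.

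### 3.2 Interval fit

Our first algorithm attaches to each observation a centre $a_i$ and a radius $r_i$ for its logit, and gives it weight $1/r_i$. The radius is halved when the link is steep around the fitted logit, and doubled otherwise. Put

$$B_0=n^2B,\qquad K=1+\lceil\log_2(nB_0)\rceil,\qquad\lambda=\log(2Kn^4),\qquad\rho=n^{-1/2}.$$

**Algorithm 1. Interval fit**

*Input:* points $x_1,\dots,x_N$ with $N\le n$, responses $R_i\in[0,1]$, and nondecreasing 1-Lipschitz links $q_i:\mathbb R\to[0,1]$.

Start with $a_i=0$, $r_i=2^{K-1}$ and $U=\{1,\dots,N\}$. For $k=1,\dots,K$:

1. Let $w_i=1/r_i$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $w_ix_i^T$, $i\le N$. Put
$$\ell_i=\Pi_{ii},\qquad\delta_i=\rho+2\sqrt{2K\lambda\ell_i},\qquad\kappa_i=64\delta_i,\qquad A=\{i\in U:\kappa_i\le1\}.$$
2. Draw each $i\in U$ independently with probability $1/(2K)$. Put $Z_i=2KR_i$ if $i$ is drawn and $Z_i=0$ otherwise. Remove the drawn indices from $U$.
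3. Put $h_i(u)=\operatorname{median}\{q_i(u),\ q_i(u-r_i)+\kappa_i,\ q_i(u+r_i)-\kappa_i\}$ and $\operatorname{pen}(b)=\sum_{i\le N}\delta_iw_i|x_i^Tb-a_i|$. Subject to $\max_i|x_i^Tb|\le B_0$, let $b_k$ minimise
$$\sum_{i\in A}w_i\Big[\int_0^{x_i^Tb}h_i(u)\,du-Z_ix_i^Tb\Big]+\operatorname{pen}(b).\tag{3}$$
4. Put $u_i=x_i^Tb_k$. Call $i$ *steep* if $i\in A$ and $q_i(u_i+r_i)-q_i(u_i-r_i)\ge2\kappa_i$. For steep $i$, set $a_i\leftarrow u_i$ and $r_i\leftarrow\max(r_i/2,1)$. For all other $i$, set $r_i\leftarrow2r_i$.

*Output:* $\bar b=\sum_k2^kb_k/\sum_k2^k$.

A median of nondecreasing 1-Lipschitz functions has the same two properties, so (3) is convex. Exact minimisation is unnecessary. We only use that, for every feasible $b$,

$$\sum_{i\in A}w_i(h_i(u_i)-Z_i)(u_i-x_i^Tb)+\operatorname{pen}(b_k)-\operatorname{pen}(b)\le1.\tag{4}$$

Section 7 shows that (4) can be achieved in polynomial time.

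### 3.3 Boosted case-control method

The second algorithm maintains a pilot estimate $s(x)$ of the posterior, and subsamples in proportion to it. Almost certain negatives then gradually leave the sample. Put $J=\lceil32\log^2n\rceil$. Set aside $\lceil n/2\rceil$ observations for validation, and form $J+1$ batches of size $n_1=\lfloor n/(2J+2)\rfloor$ from the rest.

**Algorithm 2. Boosted case-control method**

For each $c'\in\{(1+\rho)^{-l}:l=0,1,\dots\}\cap[1/n,1]$, start with $s_0\equiv1$. For $j=0,\dots,J$:

1. Toss a fair coin for each observation of batch $j$. On heads, keep it with response $R=1$ if $S=1$. On tails, keep it with response $R=0$ with probability $c's_j(X)$. Discard it in all other cases.
2. Apply Algorithm 1 to the kept observations, with links $q(x,u)=\sigma(u)/(\sigma(u)+s_j(x))$. Let $f_j(x)=\sigma(x^T\bar b)$ for the output $\bar b$.
3. Put $g_j=(f_j-s_j)/(f_j+s_j)$. Let $s_{j+1}$ be $s_je^{g_j/2}$ truncated to $[1/n,1]$.

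The candidate for $c'$ is $c'f_J\,1\{f_J\le3s_J\}$. Add the zero function as a further candidate.

*Output:* the candidate $\hat p=g$ which minimises $\sum[g(X_i)-S_i\log(g(X_i)+1/n)]$ over the validation sample.

The output is thus a fitted model $\hat c\,\sigma(x^T\hat b)$, set to zero outside a data-dependent region.

## 4 Accuracy Attainable in Polynomial Time

**Theorem 1.** *Assume (1) and $E|X^T\beta|\le B$, and let $\varepsilon=d\Lambda^{10}/(cn)$. Algorithm 2 runs in time polynomial in $n$, $d$ and $\log B$. With probability at least $1-4/n$,*

$$H(\hat p,p)\le C\,\frac{c\,\varepsilon}{\tau_m(\varepsilon)}=C\,\frac{d\Lambda^{10}}{n\,\tau_m(\varepsilon)}.$$

Three special cases, for $\varepsilon\le1$, show the range of the bound.

- If $f\le1-t_0$, the loss is $O(c\varepsilon/t_0)$. This is the rate of Proposition 1 up to logarithms, although logits may be as negative as $B$ allows.
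- If $P(f(X)\ge3/4)\le m_0$, the loss is $O(c\varepsilon+c\sqrt{\varepsilon m_0})$. Taking $m_0=1$ covers every distribution, including the example in Section 3.1.
- If $m(t)\le t^\alpha$ on $(0,1/4]$, the loss is $O(c\,\varepsilon^{(1+\alpha)/(2+\alpha)})$.

When $c$ is known, the proof shows that the run with $c'=c$ estimates the posterior $f$ itself with loss $O(\varepsilon/\tau_m(\varepsilon))$.

The main step is the following property of Algorithm 1. Write $u_i^*=x_i^T\beta$ and $q_i^*=q_i(u_i^*)$.

**Proposition 2.** *Let the points be fixed, with $|u_i^*|\le B_0$. Let the responses be independent, with $|ER_i-q_i^*|\le\rho$. Suppose that, for some numbers $\mu_i>0$,*

$$|q_i(u)-q_i^*|\ge\mu_i\min(|u-u_i^*|,1)\quad\text{for all }u.\tag{5}$$

*Fix $t\in(0,1]$, and put $Q=2^{17}K\lambda d$ and $\Gamma=2Q/t+\sqrt{Q\cdot\#\{i:\mu_i\le t\}}$. Let $V$ be the set of indices that are never drawn. With probability at least $1-n^{-3}$,*

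$$\sum_{i\in V}\big(q_i(x_i^T\bar b)-q_i^*\big)^2\le104K\Gamma .$$

We also need two lemmas of a standard kind.

**Lemma 1.** *Let $W_1,\dots,W_N$, $N\le n$, be independent copies of $W$, and let $x(W)\in\mathbb R^d$. Let $\varphi(W,u)\in[0,1]$ have sublevel sets in $u$ which are intervals. With probability at least $1-n^{-3}$, for all $b$,*

$$N\,E\varphi(W,x(W)^Tb)\le2\sum_i\varphi(W_i,x(W_i)^Tb)+Cd\log n .$$

**Lemma 2.** *Given at most $n$ candidates $g$ with values in $[0,1]$, the last step of Algorithm 2 satisfies $H(\hat p,p)\le C\log n\,(\min_gH(g,p)+\log n/n)$ with probability at least $1-2/n$.*

Finally, for $a,b>0$ put $\operatorname{kl}(a,b)=a\log(a/b)-a+b$. Then

$$(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2\le2\operatorname{kl}(a,b),\tag{6}$$

$$\operatorname{kl}(a,b)\le4\log n\,\frac{(a-b)^2}{a+b}\qquad\text{if }a\le nb.\tag{7}$$

*Proof of Theorem 1.* There are at most $n$ candidates, and each requires $(J+1)K$ problems of the form (3). This gives the running time.

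If $c<1/n$, the zero candidate has loss at most $1/n$ and Lemma 2 applies. Otherwise, consider the run with the smallest grid value $c'\ge c$, so that $c'\le(1+\rho)c$. Put $t=\tau_m(\varepsilon)/2$, so that $t^2m(t)\le\varepsilon$. By Markov's inequality, all $|X_i^T\beta|$ are at most $B_0$ with probability at least $1-1/n$.

*Step 1: one batch.* Condition on the batches before $j$. Write $s=s_j$, $g=g_j$ and $g^*=(f-s)/(f+s)$. Define

$$D_j=E(f+s)g^{*2},\qquad F_j=\tfrac14E(f+s)(g-g^*)^2,$$

where the expectations are over a new $X$. Note that $2q(x,x^T\beta)-1=g^*(x)$ and $2q(x,x^T\bar b)-1=g(x)$.

Given $X$, an observation is kept with probability $(cf+c's)/2$, which lies between $c(f+s)/2$ and $c(f+s)$. Its response then has mean $f/(f+sc'/c)$, which is within $\rho$ of $q(X,X^T\beta)$.

The link $q(x,\cdot)$ is a multiple of a translate of $\sigma$, so $|(\log q')'|\le1$. Hence $|q(u)-q(u^*)|\ge q'(u^*)(1-e^{-|u-u^*|})$. As $q'=q(1-q)(1-\sigma)$, condition (5) holds with

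$$\mu=q'(u^*)/2=(1-g^{*2})(1-f)/8 .$$

If $\mu\le t/11$, then $|g^*|>1/2$ or $f\ge1-t$. Therefore

$$E(f+s)1\{\mu\le t/11\}\le4D_j+2m(t).$$

By Bernstein's inequality, with probability at least $1-n^{-3}$, at most $Ccn_1(D_j+m(t))+C\log n$ kept observations have $\mu\le t/11$.

Let $I$ indicate that an observation is kept and never drawn. The draws are independent of the data, and $(1-1/(2K))^K\ge1/2$, so $E(I|X)\ge c(f+s)/4$. Apply Proposition 2 with $t/11$, and Lemma 1 with $\varphi=I\cdot(q(X,u)-q(X,X^T\beta))^2$. With $\varepsilon_1=Q/(cn_1)$ we obtain

$$F_j\le CK\Big(\varepsilon_1/t+\sqrt{\varepsilon_1(m(t)+D_j)}\Big).$$

Now $CK\sqrt{\varepsilon_1D_j}\le D_j/8+2C^2K^2\varepsilon_1$. Also $K^2\varepsilon_1\le C\varepsilon_2$, where $\varepsilon_2=d\Lambda^6/(cn)$. Thus

$$F_j\le D_j/8+\eta,\qquad\eta:=C\Big(\varepsilon_2/t+\sqrt{\varepsilon_2m(t)}\Big)\ge1/n.\tag{8}$$

This holds for all $j\le J$, outside a further event of probability $3(J+1)n^{-3}\le1/n$.

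*Step 2: descent.* Let $\Psi_j=E\operatorname{kl}(f,s_j)$, so that $\Psi_0\le1$. Truncating the pilot at 1 does not increase $\Psi$, and truncating it at $1/n$ increases $\Psi$ by at most $1/n$. Since $e^y-1\le y+y^2$ for $|y|\le1/2$,

$$\begin{aligned}\Psi_{j+1}-\Psi_j-\tfrac1n&\le E\big[-fg/2+s(e^{g/2}-1)\big]\\&\le E(f+s)\big[-gg^*/2+g^2/4\big]=F_j-D_j/4 .\end{aligned}$$

By (7), $D_j\ge\Psi_j/(4\log n)$. Together with (8) this gives

$$\Psi_{j+1}\le\Big(1-\frac1{32\log n}\Big)\Psi_j+2\eta .$$

Hence $\Psi_J\le65\eta\log n$. By (6) and (8), $D_J+F_J\le C\eta\log n$.

*Step 3: the candidate.* Take $j=J$ and put $\tilde f=f_J1\{f_J\le3s\}$. Where $f_J\le3s$, we have $|f_J-s|\le4s|g|$, so $(\sqrt{\tilde f}-\sqrt s)^2\le16sg^2$. Elsewhere $g>1/2$, and the same bound holds. Since $H(s,f)\le D_J$ by (6),

$$H(\tilde f,f)\le32E\,sg^2+2D_J\le256F_J+66D_J\le C\eta\log n .$$

Therefore $H(c'\tilde f,p)\le2c'H(\tilde f,f)+2(\sqrt{c'}-\sqrt c)^2\le Cc\,\eta\log n$. Lemma 2 now yields

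$$H(\hat p,p)\le Cc\,\eta\log^2n+C\frac{\log^2n}{n}\le Cc\Big(\varepsilon/t+\sqrt{\varepsilon m(t)}\Big)\le Cc\,\varepsilon/t.\qquad\square$$

## 5 The Factor $1/\tau$ is Necessary for Statistical Query Algorithms

In the statistical query model [14], a sample of size $n$ is replaced by the oracle $\mathrm{VSTAT}(n)$. Given a function $\phi(x,s)\in[0,1]$ with mean $\nu=E\phi(X,S)$, the oracle may return any number within $\max\{1/n,\sqrt{\nu(1-\nu)/n}\}$ of $\nu$. Queries may be adaptive, and computation between them is unrestricted.

**Theorem 2.** *Let $16/n\le c\le1/2$ and $d\ge2^{10}\log^6n$. Let $\bar m:(0,1/4]\to[0,1]$ be any nondecreasing function. There are a distribution of $X$ and a finite set of vectors $\beta$, each satisfying $E|X^T\beta|\le\log n$ and $m\le\bar m$ on $(0,1/4]$, with the following property.*

*Consider a randomised algorithm which knows $c$ and the distribution of $X$, makes at most $\exp(\sqrt d/(16\log^2n))$ queries to $\mathrm{VSTAT}(n)$, and outputs any function $g\geq 0$. For some $\beta$ in the set and some valid oracle, with probability at least $1/2$,*

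$$H(g,p)\ge\frac{1}{C\,n\,\tau_{\bar m}(1/(cn))\,\log^{3/2}n}.$$

For $d\ge\log^7n$, the permitted number of queries exceeds every polynomial in $n$ and $d$. On this class of models Theorem 1 gives loss $Cd\log^{10}n/(n\,\tau_{\bar m}(1/(cn)))$, because $\tau_m(\varepsilon)$ increases with $\varepsilon$ and decreases with $m$. So the two bounds agree up to logarithms and a factor $d$.

In particular, for $\bar m(t)=t^\alpha$, fixed $c\le 1/2$ and $d=\lceil\log^7n\rceil$, both bounds equal $n^{-(1+\alpha)/(2+\alpha)}$ up to logarithms. The joint method attains $n^{-1}$ up to logarithms.

*Proof.* Write $\tau=\tau_{\bar m}(1/(cn))$, so that $(cn)^{-1/2}\le\tau\le1/4$. Define $L\in[0,\frac12\log n]$ by $\sigma(-L)=2\tau$. Then $2\tau\le e^{-L}\le4\tau$. Put

$$\omega=\frac1{C_1cn\tau^2\log n}\le1,$$

where $C_1\geq4$ is a large absolute constant.

*Construction.* Let $d_0=\lfloor\sqrt d\rfloor$ and $G\sim N(0,I_{d_0})$. With probability $1-\omega$, put $X=0$. With probability $\omega$, let $X$ consist of the constant 1 and the products $G_iG_j$, $i\le j$, padded with zeros. For a unit vector $v\in\mathbb R^{d_0}$, choose $\beta_v$ so that on the second component

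$$X^T\beta_v=L-(v^TG)^2/2,\qquad 1-f=\gamma_v:=\sigma\big((v^TG)^2/2-L\big)\ge2\tau .$$

Clearly $E|X^T\beta_v|\le\log n$. Moreover, $m(t)=0$ for $t<2\tau$. For $2\tau\le t\le1/4$, the definition of $\tau$ gives

$$m(t)\le\omega\le\frac1{4cn\tau^2}<\bar m(2\tau)\le\bar m(t).$$

Two independent uniform unit vectors satisfy $P(|v^Tv'|>y)\le2e^{-d_0y^2/2}$. Hence there are $M=\lfloor\exp(d_0/(4\log^2n))\rfloor$ unit vectors with pairwise $|v^Tv'|\le1/\log n$. We use these vectors. By the assumption on $d$, the number of queries is at most $M/(128n)$.

*Correlations.* Since $\sigma(y)\le\min(1,e^y)$,

$$E\gamma_v\le e^{-L}\big(1+2\sqrt{L/\pi}\big)\le C\tau\sqrt{\log n}.$$

Gaussian hypercontractivity [17] states that $E\,\phi(\xi)\phi(\xi')\le\|\phi\|_{1+|\theta|}^2$ for standard normal variables $\xi,\xi'$ with correlation $\theta$. We have $0\le\gamma_v\le1$ and $E\gamma_v\ge n^{-1/2}$. So for $v\ne v'$,

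$$E\gamma_v\gamma_{v'}\le(E\gamma_v)^{2-2/\log n}\le e(E\gamma_v)^2\le C\tau^2\log n .$$

Let $P_v$ be the law of $(X,S)$ under $\beta_v$. Let $P_0$ be the law obtained by replacing $\gamma_v$ with 0, and put $\chi_v=dP_v/dP_0-1$. Direct calculation gives

$$E_0\chi_v\chi_{v'}=\frac{\omega c}{1-c}E\gamma_v\gamma_{v'}.$$

This is at most 1 for $v=v'$. For $v\ne v'$ it is at most $1/(16n)$, provided $C_1$ is large.

*Queries.* Fix $\phi$ and let $\nu_0=E_0\phi$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\nu_0\le1/2$.

If $\nu=E_v\phi$ satisfies $|\nu-\nu_0|\le\sqrt{\nu_0/(8n)}$, then $\nu_0$ is a valid answer under $P_v$. Indeed, for $\nu_0\le8/n$ the difference is at most $1/n$. For $\nu_0>8/n$ it is at most $\nu_0/8$, which gives $\nu(1-\nu)\ge\nu_0/8$.

Let $\mathcal I$ be the set of $v$ with $E_v\phi-\nu_0>\sqrt{\nu_0/(8n)}$. It is empty if $\nu_0=0$. Otherwise, apply the Cauchy–Schwarz inequality to $E_0\big[\phi\sum_{v\in\mathcal I}\chi_v\big]$ and use $E_0\phi^2\le\nu_0$. This gives

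$$\frac{|\mathcal I|^2}{8n}\le|\mathcal I|+\frac{|\mathcal I|^2}{16n},$$

so $|\mathcal I|\le16n$. The same holds for deviations of the opposite sign. Thus the answer $E_0\phi$ is valid for all but $32n$ of the vectors.

Let the oracle answer $E_0\phi$ whenever this is valid. Fix the internal randomness of the algorithm. For at least $3M/4$ vectors $v$, all answers coincide with those under $P_0$, and so the output is one and the same function.

*Separation.* We have $\gamma_v\ge\sigma(2)$ on $\{(v^TG)^2\ge2L+4\}$, an event of probability at least $\tau/(C\sqrt{\log n})$. We also have $\gamma_v\le\sigma(1/2)$ on $\{|v^TG|\le1\}$. Hence $\operatorname{Var}\gamma_v\ge\tau/(C\sqrt{\log n})$.

By the Hermite expansion, $\operatorname{Cov}(\gamma_v,\gamma_{v'})\le|v^Tv'|\operatorname{Var}\gamma_v\le\frac12\operatorname{Var}\gamma_v$ for $v\ne v'$. Writing $p_v$ for $p$ under $\beta_v$, we get

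$$H(p_v,p_{v'})\ge\frac{c\omega}4E(\gamma_v-\gamma_{v'})^2\ge\frac{c\omega}4\operatorname{Var}\gamma_v\ge\frac1{Cn\tau\log^{3/2}n}.$$

As $\sqrt H$ is a metric, a single output has loss below a quarter of this bound for at most one $v$. The algorithm therefore fails for at least $3M/4-1\ge M/2$ vectors. Averaging over its internal randomness completes the proof. $\square$

## 6 Conclusions

We compared the accuracy of the joint likelihood method with what can be guaranteed in polynomial time, for a correctly specified logistic model under SCAR. Up to logarithms, the boosted case-control method loses only a factor $1/\tau$, which is governed by the almost certain positives. For label frequencies in $[16/n,1/2]$ and $d\ge\log^7n$, efficient statistical query algorithms cannot avoid this factor.

The results have several limits. Theorem 2 concerns statistical query algorithms and not all polynomial-time algorithms, and it leaves a gap of a factor $d$. The constants and logarithmic powers in Theorem 1 are large, and we make no claim about performance at practical sample sizes. Finally, our bounds concern $P(S=1|X)$, or the posterior when $c$ is known. The corresponding question for the estimation of $c$ itself remains open.

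## 7 Proofs

### Proof of Proposition 2

We omit the index of the round where possible, and write $y_i=u_i-u_i^*$ and $\Delta_i=|q_i(u_i)-q_i^*|$.

*Step 1: noise.* Condition on the earlier rounds. This fixes the weights and the set $A$. The responses of undrawn indices have not been used, so the $Z_i$, $i\in A$, are independent with means $ER_i$.

Put $\xi_i=(Z_i-ER_i)1\{i\in A\}$. Then $|\xi_i|\le2K$ and $E\xi_i^2\le2K$. Also $\sum_j\Pi_{ij}^2=\ell_i$, and for $j\in A$,

$$|\Pi_{ij}|\le\sqrt{\ell_i\ell_j}\le\frac{\sqrt{\ell_i}}{128\sqrt{2K\lambda}} .$$

By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,

$$|(\Pi\xi)_i|\le\sqrt{4K\lambda\ell_i}+\tfrac43K\lambda\max_{j\in A}|\Pi_{ij}|\le2\sqrt{2K\lambda\ell_i}.$$

With probability at least $1-n^{-3}$ this holds for all $i$ and all rounds. We work on this event. The vector $(w_iy_i)_{i\le N}$ lies in the range of $\Pi$, so

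$$\sum_{i\in A}(Z_i-q_i^*)w_iy_i\le\sum_{i\le N}(\Pi\xi)_iw_iy_i+\rho\sum_{i\in A}w_i|y_i|\le\sum_{i\le N}\delta_iw_i|y_i|.$$

The last sum is at most $\operatorname{pen}(b_k)+\Phi$, where

$$\Phi:=\operatorname{pen}(\beta)=\sum_{i\le N}\delta_iw_i|u_i^*-a_i| .$$

Adding (4) with $b=\beta$ gives

$$\sum_{i\in A}w_i(h_i(u_i)-q_i^*)y_i\le2\Phi+1.\tag{9}$$

*Step 2: single observations.* Put $\psi_i=\kappa_i\min(1,2\kappa_i/\mu_i)$. Since $\sum\ell_i\le d$, we have $\sum\kappa_i^2\le Q$. Splitting the sum at $\mu_i=t$ and using the Cauchy–Schwarz inequality gives $\sum\psi_i\le\Gamma$.

Put $e_i=w_i(h_i(u_i)-q_i^*)y_i+\psi_i$ for $i\in A$, and $e_i=0$ otherwise. We claim that for $i\in A$:

- **(a)** $e_i\ge w_i(\Delta_i-\kappa_i)|y_i|$ and $e_i\ge0$;
- **(b)** if $i$ is steep, then $\kappa_iw_i|y_i|\le e_i+\psi_i$;
- **(c)** if $i$ is not steep, or if $r_i=1$, then $\Delta_i^2\le2e_i+4\kappa_i^2$.

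Drop the index $i$. For each of the following four bounds, two of the three terms of the median satisfy it, so the median does too:

$$q(u)-\kappa\le h(u)\le q(u)+\kappa,\qquad q(u-r)\le h(u)\le q(u+r).$$

The first pair of bounds gives the first part of (a). For a steep index, $h(u)$ lies in $[q(u-r)+\kappa,\ q(u+r)-\kappa]$.

If $\kappa w|y|\le\psi$, then $e\ge0$ and (b) follow at once. Suppose that $\kappa w|y|>\psi$. There are two cases.

- If $2\kappa\le\mu$, then $|y|>2\kappa/\mu$, because $w\le1$. By (5), $\Delta\ge2\kappa$, and so $e\ge\kappa w|y|$.
- If $2\kappa>\mu$, then $\psi=\kappa$ and $|y|>r$. Hence $q^*\ge q(u+r)$ if $y<0$, and $q^*\le q(u-r)$ if $y>0$. It follows that $(h(u)-q^*)y\ge0$, and that $(h(u)-q^*)y\ge\kappa|y|$ for a steep index.

This proves (a) and (b).

For (c) we may assume $\Delta>2\kappa$, so that $e\ge w\Delta|y|/2$ by (a). If $r=1$, the Lipschitz property gives $w|y|\ge\Delta$. If the index is not steep, $q$ varies by less than $2\kappa$ on $[u-r,u+r]$, so $w|y|>1\ge\Delta$. In both cases $e\ge\Delta^2/2$.

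By (9) and $\Gamma\ge1$,

$$\sum_ie_i\le2\Phi+2\Gamma.\tag{10}$$

*Step 3: the potential stays bounded.* Let primes denote the next round. With the convention $0/0=0$,

$$\ell_i=\max_b\frac{(w_ix_i^Tb)^2}{\sum_j(w_jx_j^Tb)^2}.$$

All weights satisfy $w_j'\ge w_j/2$, so $\ell_i'\le4(w_i'/w_i)^2\ell_i$.

If $i$ is not steep, then $w_i'=w_i/2$, $\delta_i'\le\delta_i$ and $a_i'=a_i$. If $i$ is steep, then $w_i'\le2w_i$, $\delta_i'\le4\delta_i$ and $a_i'=u_i$. By (b) and (10),

$$\Phi'\le\frac\Phi2+8\sum_{i\text{ steep}}\delta_iw_i|y_i|\le\frac\Phi2+\frac18\Big(\sum_ie_i+\Gamma\Big)\le\frac34\Phi+\frac38\Gamma .$$

In the first round $r_i\ge nB_0$, so $\Phi\le\max_i\delta_i\le\Gamma$. By induction, every round satisfies $\Phi\le2\Gamma$, and hence $\sum_ie_i\le6\Gamma$.

*Step 4: averaging.* Fix $i\in V$ and now index its quantities by the round $k$. Put

$$\bar u=x_i^T\bar b,\qquad\Delta=|q(\bar u)-q^*|,\qquad\bar e=\sum_ke_k,\qquad\bar\kappa=\max_k\kappa_k .$$

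We claim that

$$\Delta^2\le16(\bar e+\bar\kappa^2).\tag{11}$$

Suppose not. Then $\bar\kappa<\Delta/4<1$, so $i\in A$ in every round. By symmetry, assume $\bar u<u^*$.

The radius starts at $2^{K-1}$ and never falls below 1, so there is a round in which it is not halved. Let $l$ be the last such round. The number $z_k=2^kr_k$ is unchanged by a halving, and is multiplied by 2 or 4 otherwise. Hence $z_k\le4z_l$ for all $k$.

In any round with $u_k\le\bar u$ we have $\Delta_k\ge\Delta$, so (a) gives $e_k\ge\frac34\Delta(\bar u-u_k)/r_k$. Therefore

$$\sum_k2^k(\bar u-u_k)_+\le\frac{16z_l\bar e}{3\Delta}<\frac{z_l\Delta}3.\tag{12}$$

In round $l$, part (c) applies and gives $\Delta_l\le\Delta/2$. Thus $q(u_l)-q(\bar u)\ge\Delta/2>2\kappa_l$. If $r_l=1$, then $u_l-\bar u\ge\Delta/2$. If the index is not steep in round $l$, then $u_l-\bar u>r_l$. In both cases

$$2^l(u_l-\bar u)\ge z_l\Delta/2 .$$

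Together with (12), this contradicts $\sum_k2^k(u_k-\bar u)=0$. So (11) holds.

Summing (11) over $i\in V$ gives at most $16K(6\Gamma+Q)\le104K\Gamma$. $\square$

### Computation of (4)

Regard (3) as a function of the vector $(x_i^Tb)_i$, which ranges over the column space of the design. In this space, the feasible set contains the ball of radius $B_0$ centred at zero and has diameter at most $D=2B_0\sqrt n$. The smooth part of (3) has a 1-Lipschitz gradient.

Suppose $b_k$ is optimal up to $1/(2D^2)$. Compare it with $b_k+\theta(b-b_k)$, where $\theta=D^{-2}$. By smoothness and by convexity of the penalty, the left side of (4) is at most $1/(2D^2\theta)+\theta D^2/2=1$.

The ellipsoid method reaches this accuracy with a number of subgradient evaluations and operations that is polynomial in $n$, $d$ and $\log B$. Function values are not needed [18]. $\square$

### Proof of (6) and (7)

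The first two inequalities in (6) follow from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$. The third follows from $\log\sqrt{b/a}\le\sqrt{b/a}-1$.

For (7), put $x=a/b$. If $x\le3$, then $x\log x-x+1\le(x-1)^2\le4(x-1)^2/(x+1)$. If $3<x\le n$, then $x\log x-x+1\le x\log n$ and $x\le3(x-1)^2/(x+1)$. $\square$

### Proof of Lemma 1

Fix a level $y$. Whether $\varphi(W,x(W)^Tb)>y$ is determined by the position of $x(W)^Tb$ relative to two numbers depending only on $W$. As $b$ varies, these events therefore produce at most $\mathcal S=(8N+1)^d$ patterns on $2N$ points.

The relative deviation inequality of Vapnik and Chervonenkis [19] states that, with probability at least $1-\zeta$, all events $\mathcal A$ of such a class satisfy

$$P(\mathcal A)-P_N(\mathcal A)\le2\sqrt{P(\mathcal A)\log(4\mathcal S/\zeta)/N},$$

where $P_N$ is the empirical measure. With $\zeta=n^{-4}$ this implies $NP(\mathcal A)\le2NP_N(\mathcal A)+Cd\log n$.

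Apply this for $y=0,1/n,\dots,(n-1)/n$, and average over $y$ using $\varphi\le n^{-1}\sum_y1\{\varphi>y\}\le\varphi+1/n$. $\square$

### Proof of Lemma 2

Put $\tilde g=g+1/n$ and $T_g=\tilde g-p-S\log(\tilde g/p)$. The selected candidate minimises the sum of $T_g$ over the $n_2\ge n/2$ validation observations. We have

$$E(e^{-T_g/2}|X)=e^{-(\tilde g-p)/2}\big(1-p+\sqrt{p\tilde g}\big)\le e^{-(\sqrt{\tilde g}-\sqrt p)^2/2}.$$

The exponent lies in $[-1,0]$, so $Ee^{-T_g/2}\le e^{-H(\tilde g,p)/4}$. By Markov's inequality, with probability at least $1-1/n$, all candidates satisfy

$$\sum T_g\ge n_2H(\tilde g,p)/2-4\log n .$$

Now take the best candidate $g$. Since $p\le n\tilde g$, we have $T_g\le2+\log n$. By (6) and (7), $ET_g\le8H(\tilde g,p)\log n$. The inequality $x|\log x|\le(1+\log_+x)|x-1|$, applied to $x=\sqrt{p/\tilde g}$, gives $ET_g^2\le CH(\tilde g,p)\log^2n$. By the one-sided Bernstein inequality, with probability at least $1-1/n$,

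$$\sum T_g\le Cn_2H(\tilde g,p)\log n+C\log^2n .$$

Combine the two bounds and use $H(g,\tilde g)\le1/n$. $\square$

### Proof of Proposition 1

Condition on the $X_i$ and put $p_i=p(X_i)$. Round $c'$ and each $\sigma(X_i^Tb)$ up to multiples of $1/n$, and let $\pi_i$ be the product of the rounded values. Then $\pi_i-2/n\le c'\sigma(X_i^Tb)\le\pi_i$. Counting the faces of a hyperplane arrangement shows that at most $n(2n^2+1)^d$ vectors $\pi$ arise.

The likelihood of $(b,c')$ is at most $\mathcal L_\pi=\prod_i\pi_i^{S_i}(1-\pi_i+2/n)^{1-S_i}$. If $\mathcal L$ is the true likelihood, then

$$E\sqrt{\mathcal L_\pi/\mathcal L}\le\prod_i\Big[1+\frac1n-\frac12(\sqrt{p_i}-\sqrt{\pi_i})^2\Big]\le\exp\Big(1-\frac12\sum_i(\sqrt{p_i}-\sqrt{\pi_i})^2\Big).$$

By Markov's inequality and a union bound, with probability at least $1-1/n$, every $\pi$ with $\mathcal L_\pi\ge\mathcal L/e$ satisfies $\sum_i(\sqrt{p_i}-\sqrt{\pi_i})^2\le Cd\log n$.

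Finally, apply Lemma 1 to $\varphi=(\sqrt{c''\sigma(u)}-\sqrt{p(X)})^2$ for each of the $n$ rounded values $c''$. Each rounding contributes $O(1/n)$ to the loss. $\square$
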